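\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\begin{document}

\title{\LARGE \bf How Wide Must the Arrival Interval of a Dubins Vehicle Be\\ When the Target Can Turn?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Dubins interval problem, a vehicle of bounded curvature has to reach a target with its heading in a prescribed interval. We ask how wide this interval must be if the target stays in place but turns the interval against the vehicle, at up to $\omega$ times the vehicle's maximum turn rate. The vehicle moves in the plane at constant speed, observes the interval, and must succeed from every initial state. We prove that the critical width is within constant factors of $\exp(-C/\sqrt{\omega-\omega_0})$ for $\omega_0<\omega\le1$, where $\omega_0=(\sqrt2-1)/2$ and $C\approx1.662$ is explicit. We also prove that the critical width is exactly $\pi$ at $\omega=1/2$, and that only the full circle suffices when $\omega\ge0.76$.
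\end{abstract}

\section{Introduction}

A Dubins vehicle \cite{dubins} moves forward at constant speed and cannot turn more tightly than a given radius. Manyam, Rathinam, Casbeer and Garcia \cite{source} characterized its shortest paths between two targets when the headings at the two ends are confined to intervals. Another solution appears in \cite{mr}, and V\'a\v{n}a and Faigl \cite{gdip} replaced the targets by discs. In these works the intervals are fixed. However, one motivation given in \cite{source} is a target that can be attacked only from certain directions, and such a target has every reason to turn. This article considers the following question: if the target can rotate its arrival interval at a bounded rate, how wide must the interval be for the vehicle to be sure of arriving within it?

To our knowledge, this width has not been studied. Hayoun and Shima \cite{hs} characterize when point capture can be guaranteed in a linearized endgame, with no condition on the angle. Azaryahu and Shaferman \cite{as} find the commanded intercept angles that are attainable under acceleration bounds. Wang and Krstic \cite{wk} achieve directional capture with a pursuer that controls its speed. In the turret games of \cite{turret,deception} a stationary player rotates at a bounded rate, but the attacker has no minimum turning radius.

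The main result of this article is that the required width leaves zero with an essential singularity, whose constant we find exactly. Very narrow intervals are therefore unexpectedly valuable: a small width $w$ raises the tolerable rotation rate by an amount of order $1/\ln^2(1/w)$. The result concerns the nonlinear kinematics, and the vehicle achieves it by switching between two steering modes. We then treat fast targets, for which we give upper and lower bounds in closed form. These bounds meet when the target turns half as fast as the vehicle.

Several ideas come from elsewhere. The set in which our vehicle keeps the state is a stable bridge in the sense of \cite{ks}. Gaining angle by circling the target is familiar from turret games. After linearization and a logarithmic change of time, steering to an exact heading by a linear law is an $L^1$ problem of the kind solved by Dahleh and Pearson \cite{dp}. As we recall it, their example $(s-1)/(s-2)$ has optimal cost $3+2\sqrt2=1+1/\omega_0$ and delay $\ln(1+\sqrt2)$, so we do not claim these numbers as new. Finally, the singularity comes from a slow passage through a bottleneck, as in \cite{pm,bd}. The proofs use none of these results.

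\section{Notations}

Units are chosen so that the speed and the minimum turning radius are both $1$. The target is at the origin. The heading $\theta$ of the vehicle and the center $\psi$ of the arrival interval satisfy
\[
\dot\theta=u,\quad |u|\le1,\qquad \dot\psi=v,\quad |v|\le\omega,
\]
with measurable controls. The interval is $\Theta(t)=[\psi(t)-h,\psi(t)+h]$, and its width is $w=2h\in(0,2\pi]$. An \emph{arrival} is a time at which the vehicle is at the origin with $\theta\in\Theta$ modulo $2\pi$. The vehicle may cross the origin with a wrong heading and try again.

A \emph{strategy} of the vehicle maps each $v(\cdot)$ to a control $u(\cdot)$ so that, for every $t$, the restriction of $u$ to $[0,t]$ depends only on that of $v$. The resulting motion is a \emph{play}. A width is \emph{sufficient} if, from every initial state, some strategy produces an arrival in every play. Let $w^*(\omega)$ be the infimum of the sufficient widths. It is nondecreasing in $\omega$ and at most $2\pi$. We write
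\[
\omega_0=\frac{\sqrt2-1}{2},\qquad \varepsilon=\omega-\omega_0,\qquad
C=2^{-7/4}\pi\left(\sqrt2+(\sqrt2-1)\ln(1+\sqrt2)\right).
\]

\section{Main Result}

\begin{theorem}\label{thm:main}
There are constants $c_1,c_2>0$ such that, for $\omega_0<\omega\le1$,
\[
c_1\exp\left(-\frac{C}{\sqrt{\omega-\omega_0}}\right)\le w^*(\omega)\le c_2\exp\left(-\frac{C}{\sqrt{\omega-\omega_0}}\right).
\]
\end{theorem}

\textbf{Remark:} By monotonicity, every positive width is sufficient when $\omega\le\omega_0$. Inverting the theorem, the supremum of the rates against which a width $w$ is sufficient equals
\[
\omega_0+\frac{C^2}{\ln^2(1/w)}+O\left(\frac{1}{\ln^3(1/w)}\right)\qquad\text{as }w\to0.
\]
The lower bound in the theorem holds from every initial state at distance at least $1$ from the target. We do not compute $c_1$ and $c_2$, and we do not minimize the length of the path.

\section{The Relative Motion}

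Let the target lie a distance $p$ ahead of the vehicle and $y$ to its left, and write $(p,y)=r(\cos\alpha,\sin\alpha)$. The direction of the line of sight is $\lambda=\theta+\alpha$. Then
\begin{equation}\label{eq:motion}
\dot p=-1+uy,\qquad \dot y=-up,\qquad \dot r=-\frac pr,\qquad \dot\lambda=\frac{y}{r^2},
\end{equation}
and therefore
\begin{equation}\label{eq:power}
\frac{d}{dt}(r^2\pm2y)=-2p(1\pm u).
\end{equation}
When $|y|\le r^2/2$, put $a=\sqrt{r^2+2y}$ and $b=\sqrt{r^2-2y}$. These are the lengths of the tangents from the target to the right and left turning circles, and $a^2+b^2=2r^2$. While $p>0$, neither can increase. A full right turn preserves $a$, and a full left turn preserves $b$. We need two elementary facts.

\begin{fact}\label{fact:final}
If the vehicle is at the origin at time $T>0$, then $p>0$ just before $T$. On the maximal interval $(t,T)$ where $p>0$, called the \emph{final approach}, $r$ decreases and $|y|\le r^2/2$. If $p(t)=0$, then $r(t)\ge2$.
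\end{fact}

\begin{proof}
Near the origin, $\dot p$ is close to $-1$. On $(t,T)$ the quantities $r^2\pm2y$ do not increase, and they vanish at $T$. If $p(t)=0$, then $0<r=|y|\le r^2/2$ at time $t$.
\end{proof}

\begin{fact}\label{fact:tau}
For $p>0$ and $|y|<r^2/2$, let $\tau_+=2\arctan\frac{y}{p+a}$ and $\tau_-=-2\arctan\frac{y}{p+b}$. Then
\begin{gather}
p=a\cos\tau_+-\sin\tau_+,\qquad y=a\sin\tau_++\cos\tau_+-1,\label{eq:param}\\
\dot a=-(1+u)\frac pa,\qquad \dot\tau_+=-u+(1+u)\frac{\sin\tau_+}{a},\label{eq:taudot}\\
\tau_++\tau_-\ge-\frac{(a-b)^2}{a+b+2p}.\label{eq:tausum}
\end{gather}
\end{fact}

\begin{proof}
The right turn through the state $(p,y)=(a,0)$ is parametrized by \eqref{eq:param}, and the half-angle formulas give $y/(p+a)=\tan(\tau_+/2)$ on it. Equation \eqref{eq:taudot} follows from \eqref{eq:power} and from differentiating $y$. Since $y=(a^2-b^2)/4$,
\[
-\tan\frac{\tau_++\tau_-}{2}=\frac{y(a-b)}{r^2+ab+p(a+b)}=\frac{(a-b)^2}{2(a+b+2p)},
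\]
which gives \eqref{eq:tausum}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

To change its arrival heading, the vehicle must first swerve away from the target. The ratio $\max(a,b)/r\in[1,\sqrt2]$ measures the swerve. A large swerve changes the heading more, but leaves less room to answer a reversal by the target. Both bounds come from comparing this ratio with a function of the logarithm of the range.

A \emph{profile} is a continuous function $q:(-\infty,Z]\to[1,\sqrt2]$. Put $\beta=\sqrt{2/q^2-1}$ and
\[
F(z)=\int_{-\infty}^0q(z+s)e^s\,ds+\int_{-\infty}^{\ln\beta(z)}q(z+s)e^s\,ds-\frac{2(1+\omega)}{q(z)}.
\]
Given a scale $a_1>0$, we write $z=\ln(a/a_1)$, $Q(a)=q(z)$ and $G(a)=\int_0^aQ$. Then
\begin{equation}\label{eq:F}
aF(z)=G(a)+G(\beta a)-\frac{2(1+\omega)a}{Q(a)}.
\end{equation}
The first lemma gives one profile for each player.

\begin{lemma}\label{lem:profile}
There are positive constants $c\le1$, $M$ and $\varepsilon_0$ with the following properties.

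(a) For $\omega_0<\omega\le1$, there is a profile with $0<Z\le C/\sqrt\varepsilon+M$, $q=\sqrt2$ on $(-\infty,0]$, $q(Z)=1$, and
\[
F(z)\le-c\left(e^{-z/2}+e^{-(Z-z)/2}\right)\qquad(0\le z\le Z).
\]

(b) For $0<\varepsilon\le\varepsilon_0$, there is a piecewise smooth profile with $Z\ge C/\sqrt\varepsilon-M$ and
\[
0.234\le1-1/q\le0.235,\qquad -0.1\le q'\le0,\qquad F(z)\ge-Me^{-z}\qquad(z\le Z).
\]
\end{lemma}

\begin{proof}
Write $q=\sqrt2\cos(\pi/8+x)$ and $\beta=\tan(\pi/8+x)$, with $|x|\le\pi/8$. Then
\begin{equation}\label{eq:W}
q^2(1+\beta)-2(1+\omega)=-2W,\qquad W:=\varepsilon+\sqrt2\sin^2x.
\end{equation}
Let $J_j=\int_{-\infty}^0s^je^s\,ds+\int_{-\infty}^{\ln\beta}s^je^s\,ds$ and $d_j(x)=qq_xJ_j/j!$ for $j=1,2$. The functions $d_j$ are bounded, and smooth near $0$. Define $A$ and $B$ by
\[
2A=d_1(0),\qquad 2AB=d_1'(0)+2\sqrt2\,d_2(0)/A.
\]
Since $J_1=-(1+\beta-\beta\ln\beta)$ and $qq_x=-\sin(\pi/4+2x)$, we have $C=2^{-1/4}\pi A$.

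For a parameter $K$ with $|K|\ge10$, set
\[
\Gamma_0=\frac{W}{Ae^{Bx}},\qquad \kappa=\frac{1}{1+K\Gamma_0},\qquad \Gamma=\kappa\Gamma_0.
\]
Let $x(z)=-\delta$ for $z\le0$. For $z>0$ let $x'=\Gamma(x)$, and let $Z$ be the point at which $x$ reaches $\delta$. In (a) we take $K>0$ and $\delta=\pi/8$. In (b) we take $K<0$, with $\delta$ and $\varepsilon_0$ so small that $|K|\Gamma_0\le1/2$. In both cases $0<\kappa\le2$ and $|1-\kappa|=|K|\Gamma\le1$.

Through \eqref{eq:expand}, all implied constants are absolute. We have $x^2=O(W)$ and $(\Gamma_0)_x=2\sqrt2x/A+O(W)=O(\sqrt W)$. Moreover,
\[
\Gamma_x=\kappa^2(\Gamma_0)_x=O(\sqrt W),\qquad
\Gamma_{xx}=\kappa^2(\Gamma_0)_{xx}-2K\kappa^3(\Gamma_0)_x^2=O(1).
\]
Since $|\kappa^2-1|\le3\sqrt{|K|\Gamma}$, it follows that
\begin{equation}\label{eq:Gx}
\Gamma_x=2\sqrt2x/A+O(\sqrt{|K|}\,W).
\end{equation}
On $[0,Z]$, the derivatives with respect to $z$ satisfy
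\[
q'=q_x\Gamma,\quad q''=q_x\Gamma\Gamma_x+O(\Gamma W),\quad q'''=O(\Gamma W),\quad
(\ln(\Gamma W))'=O(\sqrt\Gamma)=O(|K|^{-1/2}).
\]
Take $|K|$ large enough that
\begin{equation}\label{eq:slow}
|(\ln(\Gamma W))'|\le1/2.
\end{equation}

Fix $z\in[0,Z]$ and expand $q(z+s)$ to second order in $s\le0$. By \eqref{eq:slow}, the third derivative contributes $O(|s|^3e^{|s|/2}\Gamma W)$, with $\Gamma W$ evaluated at $z$. The jumps of $q'$ and $q''$ at $0$ contribute $O(\Gamma(-\delta)(|s+z|+|s+z|^2))$ when $s<-z$. Integrating against $e^s$ and using \eqref{eq:W},
\[
qF=-2W+d_1\Gamma+d_2\Gamma\Gamma_x+O(\Gamma W)+O(\Gamma(-\delta)e^{-z}).
\]
Now $2W=2\Gamma(Ae^{Bx}+KW)=\Gamma(2A+2ABx+2KW+O(W))$. By \eqref{eq:Gx} and the choice of $A$ and $B$, the terms in $\Gamma$ and $x\Gamma$ cancel. Thus
\begin{equation}\label{eq:expand}
qF=\left(-2K+O(\sqrt{|K|})\right)\Gamma W+O(\Gamma(-\delta)e^{-z}).
\end{equation}

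In (a), $W(\pm\delta)$ is bounded below by an absolute constant. By \eqref{eq:slow}, the last term of \eqref{eq:expand} is then $O(\Gamma W)$. Fix $K$ so large that $qF\le-K\Gamma W$. At both ends of $[0,Z]$, $\Gamma W$ is bounded below independently of $\varepsilon$, so \eqref{eq:slow} gives the stated bound on $F$.

In (b), fix $K$ so negative that the first term of \eqref{eq:expand} is positive. This gives the bound on $F$ for $z\ge0$, and for $z<0$ it holds because $F$ is bounded. We have $0\le-q'\le\Gamma\le0.1$. At $x=0$ the value of $1-1/q$ is $0.2346\ldots$, so the remaining condition holds once $\delta$ is small.

Finally, with $K$ and $\delta$ fixed, $W$ is even and $\cosh Bx-1=O(W)$. Hence
\[
Z=\int_{-\delta}^{\delta}\left(\frac{Ae^{Bx}}{W}+K\right)dx
=A\int_{-\pi/2}^{\pi/2}\frac{dx}{W}+O(1)
=\frac{\pi A}{\sqrt{\varepsilon(\varepsilon+\sqrt2)}}+O(1)=\frac{C}{\sqrt\varepsilon}+O(1).\qedhere
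\]
\end{proof}

We now use the first profile to show that narrow intervals can be defended.

\begin{lemma}\label{lem:target}
Take the profile of Lemma \ref{lem:profile}(a), and let $r_0=\sqrt c/4$ and $a_1=r_0e^{-Z}$. If $w<ca_1$ and the initial distance is at least $1$, then every strategy has a play with no arrival.
\end{lemma}

\begin{proof}
Suppose that some strategy always arrives. Call a time an \emph{entry} if $r=r_0$, $p>0$ and $|y|\le r^2/2$. By Fact \ref{fact:final}, every final approach contains an entry. After an entry, $p$ needs time at least $r_0/4$ to vanish.

We claim that some play has an entry, with no earlier arrival, such that every continuation from it arrives at the first time $p$ vanishes. Otherwise, from each entry the target can choose a continuation in which $p$ vanishes without an arrival. The first arrival in that play is then preceded by a new entry. Repeating this choice gives an infinite play with no arrival, which proves the claim.

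From now on, consider only the continuations from this entry up to arrival. In all of them $r\le r_0$ and $p\ge r\sqrt{1-r^2/4}$, so they last at most $2r_0$. The terminal values of $\chi=\theta-\psi$ therefore differ by at most $8r_0\le2$. Since $w<1$, we can choose the real value of $\chi$ at the entry so that every continuation ends with $|\chi|\le h$.

Let $n=\max(a,b)$, which is continuous and nonincreasing in time. Call a state \emph{tight} if $a_1\le n\le r_0$ and $n/r=Q(n)$. We have $n/r\ge Q(n)$ when $n=r_0$, and $n/r\le Q(n)$ when $n\le a_1$. So every continuation has a tight state. Let $n_*$ be the infimum of $n$ over the tight states of all continuations. The same intermediate value argument shows that $n/r\le Q(n)$ whenever $n<n_*$. Since $\min(a,b)\le r$ and $Q\ge1$, every state of every continuation satisfies
\begin{equation}\label{eq:below}
a/r\le Q(a)\ \text{ if }a<n_*,\qquad b/r\le Q(b)\ \text{ if }b<n_*.
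\end{equation}

Take a tight state with $n\le n_*+\eta$, where $\eta>0$. By symmetry assume $a=n$, so that $b=\beta a$ and $r=a/Q(a)$ there. From this state on, $r/p$ is at most $1+n^2$. By \eqref{eq:power}, $(1+u)\,dt=-(a/p)\,da$ and $(1-u)\,dt=-(b/p)\,db$. Hence \eqref{eq:below} gives, in any continuation from the tight state,
\[
\int(1+u)\,dt\le(1+n^2)(G(n)+\eta),\qquad \int(1-u)\,dt\le(1+n^2)(G(\beta n)+\eta).
\]
The remaining time is at least $n/Q(n)$. Continue once with $v=\omega$, so that $\dot\chi=(1+u)-(1+\omega)$, and once with $v=-\omega$, so that $-\dot\chi=(1-u)-(1+\omega)$. Both plays arrive, so at the tight state
\begin{align*}
-h&\le\chi+(1+n^2)(G(n)+\eta)-(1+\omega)n/Q(n),\\
-h&\le-\chi+(1+n^2)(G(\beta n)+\eta)-(1+\omega)n/Q(n).
\end{align*}
Add these, use \eqref{eq:F} and $G(n)+G(\beta n)\le3n$, and let $\eta\to0$. At $z=\ln(n_*/a_1)\in[0,Z]$ we obtain
\[
0\le\frac{w}{n_*}+F(z)+3n_*^2=\frac{w}{a_1}e^{-z}+F(z)+3r_0^2e^{-2(Z-z)}.
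\]
Since $w/a_1<c$ and $3r_0^2<c$, this contradicts Lemma \ref{lem:profile}(a).
\end{proof}

For the upper bound we must also control ranges that are not small. We bend the second profile so that the nonlinear terms favor the vehicle. Take the profile of Lemma \ref{lem:profile}(b), decreasing $\varepsilon_0$ if necessary so that $\omega\le0.208$. Let $a_1=6e^{-Z}$, so that $Q$ is defined on $(0,6]$, and put $\bar\mu=1-1/Q$. Define $\tau(a)\in(0,\pi/2)$ by
\begin{equation}\label{eq:edge}
\sin\tau=\mu a,\qquad\text{where }\ \mu=\bar\mu(a)-\frac{\nu}{16},\quad \nu=1-\cos\tau.
\end{equation}
Here $0.1715\le\mu\le0.235$. There is a unique solution as long as $(\bar\mu-1/16)a<1$, and
\[
\left(\cos\tau+\tfrac{a}{16}\sin\tau\right)\tau'=\mu+a\bar\mu'>0.
\]
Thus $\tau$ increases from $0$ and approaches $\pi/2$ before $a=6$. Let $a_\infty<6$ be the first zero of $\cos\tau-\mu$.

For $0<a<a_\infty$, the states with $\tau_+=\tau(a)$ form a curve, which we call the \emph{edge}. By \eqref{eq:param}, on the edge $p=a(\cos\tau-\mu)$ and $b=b_*(a):=\hat\beta a$, where
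\[
\hat\beta^2=1-4\mu+\frac{4\mu^2}{2-\nu}\in(0,1).
\]
This expression decreases in $\mu$ and increases in $\nu$, so $b_*$ is increasing. Let $\Omega$ be the set of states with
\[
p>0,\qquad \max(a,b)<a_\infty,\qquad \min(a,b)\ge b_*(\max(a,b)).
\]
Its half with $a\ge b$ is given by $0\le\tau_+\le\tau(a)$, and there $p\ge a(\cos\tau-\mu)$. The other half is the mirror image. On $\Omega$ define
\[
V_+=N(a)+(1+\omega)\tau_+,\qquad V_-=N(b)+(1+\omega)\tau_-,
\]
where
\begin{equation}\label{eq:N}
N(0)=0,\qquad N'(a)=\frac{(1+\omega)\mu-\omega}{\cos\tau-\mu}.
\end{equation}

\begin{lemma}\label{lem:corridor}
We have $N(a)\to\infty$ as $a\to a_\infty$, and $V_++V_-\ge-Ma_1$ on $\Omega$.
\end{lemma}

\begin{proof}
Let $k=Q-1-\omega$, so that $k\ge0.097$. Since $\cos\tau-\mu=1/Q-15\nu/16$,
\[
N'-k=\frac{(15k-1-\omega)\nu}{16(\cos\tau-\mu)}\ge\frac{0.01\,\nu}{\cos\tau-\mu}.
\]
The last denominator is $O(a_\infty-a)$, so $N$ diverges. Also, $N$ is increasing and $N(a)\ge G(a)-(1+\omega)a$.

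We have $\beta^2=2(1-\bar\mu)^2-1$, so $0.4128\le\beta\le0.4166$. Using $0\le\nu\le1$,
\[
\hat\beta^2\ge2(1-\mu)^2-1+\mu^2\nu\ge\beta^2+0.22\nu\ge(\beta+0.21\nu)^2.
\]
Consider a state of $\Omega$ with $a\ge b$. It has $b/a\ge\beta+0.21\nu$ and $p/a\ge1/Q-15\nu/16$. Since $1-\beta\le0.5872$ and $1+\beta+2/Q\ge2.94$,
\[
\frac{(a-b)^2}{a+b+2p}\le a\,\frac{(1-\beta)^2}{1+\beta+2/Q}\cdot\frac{(1-0.357\nu)^2}{1-0.567\nu}\le a\left(\frac2Q-1-\beta\right).
\]
The last step uses $(1-0.357\nu)^2\le1-0.567\nu$ and $(1-\beta)^2=4/Q^2-(1+\beta)^2$. By \eqref{eq:tausum} and \eqref{eq:F},
\[
V_++V_-\ge N(a)+N(\beta a)-(1+\omega)a\left(\frac2Q-1-\beta\right)\ge aF(z)\ge-Ma_1.
\]
The case $b\ge a$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:vehicle}
For $0<\varepsilon\le\varepsilon_0$, every width $w>Ma_1$ is sufficient.
\end{lemma}

\begin{proof}
In \emph{mode $+$}, the vehicle uses $u=-1$ until it reaches the edge, and then follows the edge toward the origin. By \eqref{eq:power}, following the edge requires $(1-u)/(1+u)=d(b_*^2)/d(a^2)$. This control is admissible because $b_*$ is increasing. \emph{Mode $-$} is the mirror image. Both modes keep the state in $\Omega$ until the origin is reached.

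By \eqref{eq:taudot} and \eqref{eq:N}, $\dot V_+=\omega-u$ in both stages of mode $+$. Likewise, $\dot V_-=\omega+u$ in mode $-$. With $\chi=\theta-\psi$, define the margins
\[
m_+=h+V_++\chi,\qquad m_-=h+V_--\chi.
\]
In mode $+$ we have $\dot m_+=\omega-v\ge0$, and in mode $-$ we have $\dot m_-=\omega+v\ge0$. By Lemma \ref{lem:corridor}, $m_++m_-\ge w-Ma_1>0$.

Choose $a_2<a_\infty$ with $N(a_2)\ge\pi$. The vehicle first takes any path to the state $(p,y)=(a_2,0)$. There we choose the value of $\chi$ in $[-\pi,\pi]$, so that both margins are positive. The vehicle then uses mode $+$ until $m_-=0$, then mode $-$ until $m_+=0$, and so on. Both margins stay nonnegative.

The part of $\Omega$ with $\max(a,b)\le a_2$, together with the origin, is compact. The functions $V_\pm$ are continuous on it, with value $0$ at the origin. Between consecutive switches $m_+$ changes by at least $w-Ma_1$, so the switches cannot accumulate. Also, $p/r$ has a positive lower bound on this set. The vehicle therefore reaches the origin in finite time, and there $m_\pm\ge0$ says that $|\chi|\le h$.
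\end{proof}

Lemmas \ref{lem:profile}(a) and \ref{lem:target} give the lower bound of Theorem \ref{thm:main}. Lemmas \ref{lem:profile}(b) and \ref{lem:vehicle} give the upper bound for $\varepsilon\le\varepsilon_0$. For larger $\varepsilon$, it follows from $w^*\le2\pi$ after increasing $c_2$.

\section{The Case of a Fast Target}

In this section $1/2\le\omega<1$. Let $R=1/\omega$, $\ell=\pi+\arccos(R-1)$ and
\[
S_+=2\pi\omega+\arcsin(1-R/2),\qquad S_-=\sqrt{2\omega-1}+\frac\pi2-(1-\omega)\ell.
\]

\begin{theorem}\label{thm:fast}
For $1/2\le\omega<1$,
\[
\min\{2\pi,\,S_++S_-\}\le w^*(\omega)\le2\sqrt{2\omega-1}+2\omega\ell.
\]
In particular, $w^*(1/2)=\pi$. Moreover, $w^*(\omega)<2\pi$ for $\omega\le0.63$, and $w^*(\omega)=2\pi$ for $\omega\ge0.76$.
\end{theorem}

We do not determine the exact rate at which $w^*$ reaches $2\pi$.

For the lower bound, let $\xi=\lambda-\psi$ and $g_\pm=\omega\pm y/r^2$. By \eqref{eq:motion}, the target obtains $\dot\xi=g_+$ with $v=-\omega$, and $\dot\xi=-g_-$ with $v=\omega$. It can hold $\xi$ fixed wherever both $g_\pm$ are nonnegative. We estimate how far it can move $\xi$ after the last visit of the state to
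\[
\Sigma=\{r=R,\ p\le0\}\cup\{y=0,\ p\le-R\}.
\]

\begin{lemma}\label{lem:sweep}
Suppose that the state is in $\Sigma$ at time $t_1$, with $r(t_1)=d$, and reaches the origin at time $T$ without returning to $\Sigma$. Then $0\le g_\pm\le2\omega$ on $[t_1,T)$. If $y>0$ just after $t_1$, then
\[
\int_{t_1}^Tg_\pm\,dt\ge S_\pm\mp\omega(d-R).
\]
\end{lemma}

\begin{proof}
The final approach starts at distance at least $2\ge R$. Before it starts we have $r\ge R$, since an outward passage through $r=R$ lies in $\Sigma$. During it we have $|y|\le r^2/2$. In both cases $|y|/r^2\le\omega$, which proves the first assertion.

\emph{Step 1: a constraint on the path.} Let $t_2\le T$ be the first time after $t_1$ with $p=0$ and $y\le0$. Before $t_2$ the state cannot enter the quadrant $p\le0$, $y<0$, so $p>0$ just before $t_2$. Let $\varrho+1$ be the largest value of $r$ at the times in $[t_1,t_2)$ with $p=0$. At these times $y=r>1$, so $r^2-2y\le\varrho^2-1$. By \eqref{eq:power}, $r^2-2y$ is nondecreasing while $p<0$ and nonincreasing while $p>0$. Hence, on all of $[t_1,t_2]$,
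\begin{equation}\label{eq:Y}
y\ge Y(r):=(r^2+1-\varrho^2)/2.
\end{equation}
At $t_2$ this gives $\varrho\ge1+r(t_2)$, so \eqref{eq:Y} also holds at every state with $r\le r(t_2)$. If $d>R$, then $y(t_1)=0$, so $Y(d)\le0$ and $\varrho\ge d$.

\emph{Step 2: comparison with explicit paths.} Almost every level $r=s$ in $(d,\varrho+1)$ is crossed outward at a state satisfying \eqref{eq:Y}. Almost every level in $(0,\varrho+1)$ is crossed inward at such a state. Every level in $(0,2)$ is also crossed inward with $|y|\le s^2/2$. When we change variables from $t$ to $r$, a crossing contributes $f(s,\pm y)\,ds\ge0$ to $\int g_\pm\,dt$, where
\[
f(s,y)=\frac{\omega s+y/s}{\sqrt{s^2-y^2}},\qquad
\frac{\partial f}{\partial y}=\frac{s(1+\omega y)}{(s^2-y^2)^{3/2}}.
\]
Thus $f$ decreases in $y$ below $-R$ and increases above it. At each level, the outward and inward contributions are therefore at least those obtained with the following values of $y$.

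\begin{center}
\begin{tabular}{lll}
\hline
Integrand & Outward & Inward\\ \hline
$g_+$ & $\max(Y,-R)$ & $\max(Y,-R,-s^2/2)$\\
$g_-$ & $\max(Y,R)$ & $\min(\max(Y,R),\,s^2/2)$\\ \hline
\end{tabular}
\end{center}

Let $I_\pm(\varrho)$ be the resulting integrals, taken outward over $(R,\varrho+1)$ and inward over $(0,\varrho+1)$. On $(R,d)$ we have $Y\le0$, so the outward integrands there are at most $f(s,0)=\omega$. Consequently,
\[
\int_{t_1}^Tg_\pm\,dt\ge I_\pm(\varrho)-\omega(d-R).
\]
It remains to prove, for $\varrho\ge1$, that
\begin{equation}\label{eq:I}
I_+(\varrho)\ge S_+,\qquad I_-(\varrho)\ge S_-+2\omega\max(0,\varrho-R).
\end{equation}

The curve $y=Y(r)$ is a full left turn, a curve of constant $y$ is a straight segment, and the curves $y=\pm r^2/2$ are full turns into the target. So $I_\pm$ is the integral of $g_\pm$ along an actual path. It equals $\omega$ times the length, plus or minus the change in $\lambda$, and is continuous in $\varrho$.

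On the turn $y=Y(r)$, write $y=1+\varrho\cos\phi$ and $|p|=\varrho\sin\phi$, with $0\le\phi\le\pi$. The part between its farthest point and a level $s$ contributes $\omega\phi\pm(\phi-\arccos(y/s))$. At fixed $s$, the derivative of this contribution in $\varrho$ is
\begin{equation}\label{eq:end}
\frac{\omega}{\varrho|p|}\left(\varrho^2+(1\pm R)(y-1)\right).
\end{equation}
The integrands agree where two pieces of the path meet. Hence $I_\pm'$ is the sum of \eqref{eq:end} over the two ends of this turn.

\emph{Step 3: the bound on $I_-$.} Both ends have $y=R$, so
\[
I_-'=2\omega\sqrt{1-(R-1)^2/\varrho^2}\ge2\omega\left(1-(R-1)^2/\varrho^2\right)\ge0.
\]
For $\varrho=1$, the path starts at $(p,y)=(0,R)$, goes straight for $\sqrt{2R-R^2}$, and turns left through $\ell$. The change in $\lambda$ is $\ell-\pi/2$, so $I_-(1)=S_-$. Integrating $I_-'$ and using $(R-1)^2\le R-1$ gives the second part of \eqref{eq:I}.

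\emph{Step 4: the bound on $I_+$.} Put $X=\varrho^2$. An end with $y=-R$ contributes $\omega|p|/\varrho\ge0$ to $I_+'$. For $X\le(R+1)^2$, the turn starts at $r=R$. For $X\le4R+1$, it finishes at $y=(1-X)/4$. These two kinds of end contribute $\omega/\varrho$ times
\[
(R-1)\sqrt{\frac{(R+1)^2-X}{X-(R-1)^2}}\qquad\text{and}\qquad
\frac{(3-R)X-3(1+R)}{\sqrt{(X-1)(9-X)}},
\]
respectively. Let $X_1=3(1+R)/(3-R)$. Since $1<R\le2$,
\[
2R+1\le X_1\le\min\{2R^2+1,\ (R+1)^2,\ 4R+1\}.
\]
For $X>X_1$ all contributions are nonnegative. For $1<X<X_1$, comparing squares shows that $I_+'$ has the sign of
\begin{multline*}
(R-1)^2\left((R+1)^2-X\right)(X-1)(9-X)-\left(3+3R-(3-R)X\right)^2\left(X-(R-1)^2\right)\\
=4(2-R)\,X\,(X-2R-1)(2R^2+1-X).
\end{multline*}
So $I_+$ attains its minimum at $X=2R+1$.

For this value put $\gamma=\arccos(1-R/2)$. The path starts at $(p,y)=-R(\sin\gamma,\cos\gamma)$, where $\alpha=3\pi/2-\gamma$. It turns left through $2\pi-\gamma$ to $(\sin\gamma,\cos\gamma-1)$, and then right through $\gamma$ to the origin. Its length is $2\pi$, and the change in $\lambda$ is $\pi/2-\gamma$. The minimum is therefore $S_+$.
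\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
For the upper bound, let the vehicle circle the target counterclockwise at a radius $s\in[1,R)$. It can leave this circle at any time, go straight for $\sqrt{2s-s^2}$, and turn left through $\pi+\arccos(s-1)$ into the target. Let $L$ be the length of this maneuver. While the vehicle circles, $\theta-\psi$ increases at rate at least $1/s-\omega>0$. So at some moment the final heading of the maneuver equals the current value of $\psi$ modulo $2\pi$. The vehicle leaves at that moment, and it arrives if $w\ge2\omega L$. Letting $s\to R$ gives the bound.

For the lower bound, let $w<\min\{2\pi,S_++S_-\}$ and start in $\Sigma$. Fix $\delta\in(0,1/2)$ with $w+4\omega\delta<S_++S_-$. At each time $j\delta$, $j\ge1$, the target makes a new decision if the state has been in $\Sigma$ during $[(j-1)\delta,j\delta]$. Let $d$ be the distance at the last such visit, and take $\xi\in(-\pi,\pi]$. If $y\ge0$, the target chooses $v=-\omega$ when
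\begin{equation}\label{eq:rule}
\xi+S_+-\omega(d-R)-2\omega\delta>h,
\end{equation}
and $v=\omega$ otherwise. If $y<0$, it uses the mirror image of this rule. Once $\xi$ reaches $\pm\pi$, it uses $v=y/r^2$, truncated to $[-\omega,\omega]$, until the next decision. Before the first decision, $v=0$.

Suppose the vehicle is at the origin at time $T$, and let $t_1$ be the last earlier visit to $\Sigma$. The last decision before $T$ is made at a time $t_0\in(t_1,t_1+\delta]$. Since $|\dot\alpha|<2$ and the state avoids $\Sigma$, $y$ does not vanish on $(t_1,t_0]$. By symmetry, assume it is positive. Lemma \ref{lem:sweep} gives
\[
\int_{t_0}^Tg_\pm\,dt\ge S_\pm\mp\omega(d-R)-2\omega\delta,
\]
and shows that $\xi$ stays at $\pm\pi$ if it gets there. If \eqref{eq:rule} holds at $t_0$, then $\xi$ ends in $(h,\pi]$. If it fails, then $\xi$ ends in $[-\pi,-h)$, because $h-S_+-S_-+4\omega\delta<-h$. By Fact \ref{fact:final}, $\lambda-\theta\to0$ modulo $2\pi$ as $t\to T$. So $T$ is not an arrival.

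This rule determines $\psi(t)$ from the path up to time $t$. To play it against an arbitrary strategy, let the actual center of the interval be $\psi(\max(t-\delta,0))$. The play is then well defined, by induction over time intervals of length $\delta$. The actual center differs from $\psi(t)$ by at most $\omega\delta$, so $w^*\ge w-2\omega\delta$. Letting $\delta\to0$ proves the lower bound.

At $\omega=1/2$ we have $\ell=\pi$, $S_+=\pi$ and $S_-=0$, so both bounds equal $\pi$. At $\omega=0.63$ the upper bound is less than $6.17$, and at $\omega=0.76$ we have $S_++S_->6.36$. The remaining statements follow from the monotonicity of $w^*$.
\end{proof}

\end{document}
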